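# Large stable motifs of combinatorial threshold-linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combinatorial threshold-linear networks (CTLNs) are recurrent networks specified by a directed graph and two parameters $\varepsilon,\delta$. The graphs that can support their stable fixed points, called *stable motifs*, are now known to include non-cliques. We ask which subgraph statistics a large stable motif can have. For every legal pair $\varepsilon,\delta$, we determine exactly which directed stochastic block models with finitely many types are limits of stable motifs. There are three conditions: a spectral condition, a trace condition, and the absence of any overall excess of bidirectional edges. In the homogeneous case, edge density $p$ and density $r$ of bidirectional pairs are attainable if and only if $p\ge\delta/(\varepsilon+\delta)$ and $2p-1\le r\le p^2$, and the motifs can be chosen to have uniform in-degree. Consequently, the degree bound of Curto, Geneson and Morrison is asymptotically sharp at every legal parameter pair, and their conjecture that uniform in-degree non-cliques are unstable fails at every such pair.

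**Contents**

1. Introduction
2. Preliminaries
3. Trace bounds and proof of necessity in Theorem 1.3
4. Models with independent edges
5. Models with correlated edges
6. Boundary cases and proofs of Theorems 1.3, 1.4 and 1.5

## 1. Introduction

In an attractor network, a memory is stored as a stable fixed point, and the neurons active at that point form a cell assembly. Connectivity in real circuits is often measured by sampling a few neurons at a time and counting connections, reciprocal pairs and other small subgraphs [8]. Suppose such measurements were made inside a large assembly. Which outcomes would be compatible with its stability?

We study this question for combinatorial threshold-linear networks. The target-free clique conjecture predicted a trivial answer, since every sample from a clique is a clique. That conjecture has recently been disproved. Here we answer the question for all statistics described by finitely many cell types. We first give the background needed to state the results.

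### 1.1 The CTLN model and stable motifs

Let $G$ be a simple directed graph on $n$ nodes. The associated CTLN [3] is

$$\frac{dx_i}{dt}=-x_i+\Big[\sum_{j=1}^nW_{ij}x_j+\theta\Big]_+,\qquad i=1,\dots,n,$$

where $\theta>0$ and the matrix $M=I-W$ is given by

$$M_{ij}=\begin{cases}1&\text{if } i=j,\\ a:=1-\varepsilon&\text{if } j\to i,\\ b:=1+\delta&\text{otherwise.}\end{cases}$$

The parameters are *legal* if $0<\varepsilon<1$ and $\delta>\varepsilon/(1-\varepsilon)$. Equivalently, $0<a<1$ and $ab>1$. Unless stated otherwise, we fix an arbitrary legal pair and put

$$p_*=\frac{\delta}{\varepsilon+\delta}\in\Big(\frac12,1\Big).$$

A matrix is *positive stable* if all its eigenvalues have positive real part, and *semistable* if they all have nonnegative real part. We write $\mathbf 1$ and $J$ for the all-ones vector and matrix.

Following [1], $G$ is a *stable motif* if $M$ is positive stable and $M^{-1}\mathbf 1>0$. In that case $\theta M^{-1}\mathbf 1$ is a stable fixed point with full support. Conversely, in a nondegenerate CTLN, the support of every stable fixed point induces a stable motif. Nondegeneracy means that all principal minors of $M$ and the associated Cramer determinants are nonzero. Our proofs do not use it. It holds for every graph when $\varepsilon$ and $\delta$ are algebraically independent, because these determinants are integer polynomials equal to $1$ at $(\varepsilon,\delta)=(1,-1)$.

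### 1.2 Earlier results: cliques, sparse graphs and counterexamples

Cliques are stable motifs. They are the only ones among symmetric graphs [4], among oriented graphs [3], and among graphs with at most four nodes [1]. Curto, Geneson and Morrison also excluded sparse graphs.

**Theorem 1.1** ([1, Theorems 1.7 and 3.3]). *A stable motif on $n\ge2$ nodes has maximum in-degree at least $p_*(n-1)$, and in particular at least $n/2$.*

Along with the target-free clique conjecture, they singled out a special case of it: a graph with *uniform in-degree*, meaning that all in-degrees are equal, should be unstable unless it is a clique [1, Section 2.2].

Geneson [5] found a non-clique stable motif on six nodes, for $\delta=29\varepsilon/25$ and small $\varepsilon$. Liu [6] constructed examples for every value of the ratio $\delta(1-\varepsilon)/\varepsilon>1$, with $\varepsilon$ then chosen sufficiently small. Liu later reduced their size, and bounded the number of missing edges in the limit $\varepsilon\to0$ [7]. These works chiefly concern the parameters and sizes at which a non-clique exists. Our aim is to describe the structures that occur at a given parameter pair.

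### 1.3 Block models

We use the stochastic block model in which the two edges between a pair of nodes may be correlated [9].

**Definition 1.2.** A *block model* $\mathcal B=(w,P,C)$ consists of a positive probability vector $w$ on a finite set of *types*, a matrix $P$ with entries in $[0,1]$, and a symmetric matrix $C$, such that for all types $u,v$ the numbers

$$\begin{gathered}P_{uv}P_{vu}+C_{uv},\qquad P_{uv}(1-P_{vu})-C_{uv},\\ (1-P_{uv})P_{vu}-C_{uv},\qquad (1-P_{uv})(1-P_{vu})+C_{uv}\end{gathered}\tag{1}$$

are nonnegative. Its *$k$-sample* is the following random graph. The nodes $1,\dots,k$ receive independent types with law $w$. Then, independently for each pair $i,j$ with types $u,v$, we insert both edges, only $j\to i$, only $i\to j$, or neither edge, with the respective probabilities (1).

Thus $P_{uv}$ is the probability of an edge from type $v$ to type $u$, and $C_{uv}$ is the covariance of the two opposite edges. The model has *uniform in-degree* if $\sum_vP_{uv}w_v$ does not depend on $u$.

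The $k$-sample of a graph is the subgraph induced on $k$ distinct, uniformly random nodes. A sequence of models, or of graphs with sizes tending to infinity, *converges* to $\mathcal B$ if for every $k$ its $k$-samples converge in distribution to that of $\mathcal B$. This is the usual convergence of dense directed graphs [10]. We call $\mathcal B$ *realizable* if some sequence of stable motifs converges to it.

To each model we attach

$$K=bJ-(b-a)P,\qquad T=K\operatorname{diag}(w),\qquad \kappa=\sum_{u,v}w_uw_vC_{uv}.$$

The matrix $K$ records the mean inhibition between types. It has entries in $[a,b]$ and determines $P$. We call $T$ the *mean-field matrix* and $\kappa$ the *excess reciprocity*.

### 1.4 Summary of main results

Our main result characterizes the realizable models, including all boundary cases.

**Theorem 1.3.** *Fix legal $\varepsilon,\delta$. A block model is realizable if and only if*

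- *(i) $T$ is semistable;*
- *(ii) $\operatorname{Tr}T\le1$, or equivalently $\sum_uw_uP_{uu}\ge p_*$;*
- *(iii) $\kappa\le0$.*

*If these conditions hold and the model has uniform in-degree, then the stable motifs can be chosen to have uniform in-degree.*

Note that the requirement $M^{-1}\mathbf 1>0$ imposes no condition in the limit. The theorem does not assert that random samples of the model are stable. Our motifs are highly structured on scales that bounded samples do not detect.

A model with one type is specified by its edge density $p$ and its density $r$ of bidirectional pairs, where $\max(0,2p-1)\le r\le p$.

**Theorem 1.4.** *Fix legal $\varepsilon,\delta$. The one-type model with densities $(p,r)$ is realizable if and only if $p\ge p_*$ and $r\le p^2$. In that case it is a limit of stable motifs with uniform in-degree.*

Taking $r=p^2$ gives stable motifs with the limiting subgraph frequencies of a directed Erdős–Rényi graph, for every $p\ge p_*$. In particular, the uniform in-degree conjecture is false at every legal parameter pair. On the other hand, no one-type model with more bidirectional pairs than chance is realizable, however dense it is. This is the opposite of what the special role of cliques might suggest.

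We can also say exactly how small the maximum in-degree of a large stable motif can be.

**Theorem 1.5.**

- *(a) Fix legal $\varepsilon,\delta$. The possible limits of $d^{in}_{\max}/n$, along sequences of stable motifs with $n\to\infty$, are exactly the numbers in $[p_*,1]$.*
- *(b) For all legal parameters, a stable motif on $n\ge2$ nodes has more than $\binom n2$ edges.*
- *(c) For every $c>1/2$ there are legal parameters that admit arbitrarily large stable motifs with $d^{in}_{\max}<cn$.*

Part (b) contains both the exclusion of oriented graphs and the bound $n/2$ in Theorem 1.1. Part (c) shows that the constant $1/2$ is optimal, for degrees as well as for edges.

### 1.5 Discussion

Three examples illustrate the conditions of Theorem 1.3.

*Unions of cliques.* Suppose that $P_{uu}=1$ for all $u$, as in a composite graph with clique components [1, Section 5]. Then $\operatorname{Tr}T=a$, while the Perron–Frobenius eigenvalue of $T$ exceeds $a$ unless $P=J$. So (i) fails for every such model except the clique itself.

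*Nearly symmetric motifs.* Take $K=\begin{pmatrix}b&a\\a&a\end{pmatrix}$ and $C=0$. This is an independent set joined bidirectionally to a clique. Since $K$ is positive definite, the model is realizable exactly when $w_1\le1-p_*$. Thus a stable motif can have $o(n^2)$ unidirectional edges and still be far from a clique, although every exactly symmetric stable motif is a clique.

*Compensation.* Take two equally likely types with $P=pJ$, $p_*\le p<1$, $C_{12}=0$ and $C_{11}=-C_{22}=(1-p)^2$. This model is realizable, but its first type alone is not. An excess of reciprocity in one population can be offset by a deficit in another.

That negative correlation between opposite interactions favors stability is familiar for random matrices [11, 12]. Condition (iii) is an exact constraint of this kind, and it applies to every sequence of stable motifs converging to a block model.

Theorem 1.3 also describes arbitrary limits, though less explicitly. A stable motif on $n$ nodes defines a model with $n$ equally likely types, $K=M$ and $C=0$. This model satisfies (i)–(iii), and its $k$-sample is within total variation distance $O(k^2/n)$ of that of the motif. Hence the limiting statistics of stable motifs are exactly the limits of models satisfying (i)–(iii). We have not resolved the following.

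**Question.** Is there an equally explicit criterion for models with a continuum of types? What is the least limiting *average* degree of stable motifs, divided by $n$, at fixed $\varepsilon,\delta$?

The paper proceeds as follows. Section 2 collects the tools. Section 3 proves the necessary conditions. Section 4 constructs stable motifs for models with $C=0$, and Section 5 reduces models with correlated edges to that case. Both sections assume some strict inequalities, which Section 6 removes before completing the proofs.

## 2. Preliminaries

### 2.1 Approximating block models

A model has uniform in-degree exactly when $T$ has constant row sums. We call a model *fully realizable* if it is realizable and, in case it has uniform in-degree, the motifs can be chosen with uniform in-degree. We use two observations repeatedly.

**Closure.** A limit of fully realizable models is fully realizable, provided that the approximating models have uniform in-degree whenever the limit does. This follows by a diagonal argument. Small changes in $w,P,C$ have a small effect on each $k$-sample, as does adding a type of small weight.

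**Splitting.** A type may be divided into several types with the same rows and columns of $P$ and $C$. This preserves the samples, $\kappa$, $\operatorname{Tr}T$ and uniform in-degree. It adds only zero eigenvalues to $T$.

### 2.2 Techniques for moving eigenvalues

The next lemma is the principle of *stabilization by rotation* of Crauel, Damm and Ilchmann [14]. We include a proof because we need a version with entries $\pm1$.

**Lemma 2.1.** *Let $H$ be a real $s\times s$ matrix with positive trace. There is a real skew-symmetric matrix $S$ such that $H+tS$ is positive stable for all real $t$ with $|t|$ sufficiently large. If $H$ is diagonal, one may take $S_{uv}=\operatorname{sgn}(v-u)$.*

*Proof.* After an orthogonal change of basis, we may assume that $H+H^{\mathsf T}$ is diagonal. Let $S_{uv}=\operatorname{sgn}(v-u)$. For each $\zeta$ with $\zeta^s=-1$, the unit vector $z=s^{-1/2}(\zeta^u)_{u=1}^s$ is an eigenvector of $S$ with eigenvalue $(1+\zeta)/(1-\zeta)$. These $s$ eigenvalues are distinct and lie on the imaginary axis. By first-order perturbation of the simple eigenvalues of the normal matrix $S$, the eigenvalues of $H+tS$ are

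$$t\,\frac{1+\zeta}{1-\zeta}+z^*Hz+O(1/|t|).$$

All coordinates of $z$ have the same modulus, so $\operatorname{Re}z^*Hz=\operatorname{Tr}H/s>0$. ∎

For a prime $m\equiv1\pmod4$, let $Q_m$ be the Paley matrix [15], whose $(i,j)$ entry is the Legendre symbol of $i-j$ modulo $m$. It is symmetric, with zero diagonal and all other entries $\pm1$. It satisfies $Q_m\mathbf 1=0$ and $Q_m^2=mI-J$, so its eigenvalues on $\mathbf 1^\perp$ are $\pm\sqrt m$. Tensoring with $Q_m$ will supply the large factor $t$ in Lemma 2.1 while keeping the entries bounded.

## 3. Trace bounds and proof of necessity in Theorem 1.3

We begin by comparing the Perron–Frobenius eigenvalue with the trace, as in [1], but we estimate it by a geometric mean.

**Proposition 3.1.** *A stable motif on $n\ge2$ nodes has more than $\dfrac{\log b}{\log(b/a)}\,n(n-1)$ edges.*

*Proof.* Let $e$ be the number of edges, and let $Mx=\rho x$ with $x>0$. The other eigenvalues have positive real part and $\operatorname{Tr}M=n$, so $\rho<n$. By the AM–GM inequality,

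$$1>\frac\rho n=\frac1{n^2}\sum_{i,j}M_{ij}\frac{x_j}{x_i}\ge\Big(\prod_{i,j}M_{ij}\Big)^{1/n^2}=\big(a^eb^{\,n(n-1)-e}\big)^{1/n^2}.$$

Taking logarithms gives the result. ∎

To obtain all three conditions of Theorem 1.3, we pass to the limit in the characteristic polynomial. The argument follows the classical theory of limits of polynomials with zeros in a half-plane [13, Chapter VIII].

**Proposition 3.2.** *Every realizable block model satisfies (i)–(iii).*

*Proof.* Take stable motifs converging to the model. Write $M_n$ for the matrix of the motif of size $n$, and set $f_n(z)=\det(I+zM_n/n)$. By Hadamard's inequality, the coefficient of $z^k$ has modulus at most $b^kk^{k/2}/k!$. Hence the $f_n$ are uniformly bounded on compact sets. For $|z|<1/b$,

$$f_n(z)=\exp\sum_{k\ge1}\frac{(-1)^{k-1}z^k}{k}\,\frac{\operatorname{Tr}M_n^k}{n^k},\qquad 0\le \frac{\operatorname{Tr}M_n^k}{n^k}\le b^k.$$

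The normalized trace equals $1$ for $k=1$. For fixed $k\ge2$ it is, up to $O(1/n)$, the expectation of $M_{12}M_{23}\cdots M_{k1}$ in the $k$-sample. It therefore tends to $\operatorname{Tr}T^2+(b-a)^2\kappa$ when $k=2$, and to $\operatorname{Tr}T^k$ when $k\ge3$. By Vitali's theorem, $f_n$ converges locally uniformly on $\mathbb C$ to

$$f(z)=\det(I+zT)\,\exp\Big((1-\operatorname{Tr}T)z-\tfrac12(b-a)^2\kappa z^2\Big).$$

No $f_n$ vanishes in the half-plane $\operatorname{Re}z>0$. By Hurwitz's theorem neither does $f$, which gives (i).

If $x>0$ and $\operatorname{Re}\lambda>0$, then $|1+x\lambda|\ge1$ and $|1+x\lambda|\ge|1-x\lambda|$. Multiplying over the eigenvalues of $M_n/n$ and taking limits yields

$$|f(x)|\ge1\qquad\text{and}\qquad|f(x)|\ge|f(-x)|.$$

Let $x\to\infty$. The first inequality forces $\kappa\le0$. Since $|f(-x)/f(x)|\sim e^{2(\operatorname{Tr}T-1)x}$, the second forces $\operatorname{Tr}T\le1$. ∎

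## 4. Models with independent edges

In this section $C=0$. We first turn a weighted matrix into a sequence of graphs. The construction uses blocks with identical rows, which do not affect the spectrum modulo blockwise constant vectors. This is the mechanism behind the simply-added splits of [2].

**Proposition 4.1.** *Let $K$ be a positive stable $s\times s$ matrix with entries in $(a,b)$, such that $K^{-1}\mathbf 1>0$ and $\operatorname{Tr}K<s-(b-a)$. Then the model with $s$ equally likely types, matrix $K$ and $C=0$ is fully realizable.*

*Proof.* The trace hypothesis provides a diagonal matrix $D$, with diagonal entries in $\{a,b\}$, such that $\operatorname{Tr}K<\operatorname{Tr}D<s$. Put

$$F_0=D+\tfrac{a+b}2(J-I).$$

We apply Lemma 2.1 twice. Let $S'$ be the matrix it gives for $F_0-K$, and let $S=(\operatorname{sgn}(v-u))$ be the matrix it gives for $I-D$.

**Step 1: an intermediate matrix.** For a large prime $h\equiv1\pmod4$, define

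$$F=\frac{hK-F_0}{h-1}\otimes(J_h-I_h)+F_0\otimes I_h+h^{-1/4}S'\otimes Q_h.$$

We call the indices $c=(u,g)\in[s]\times[h]$ *cells*, and say that cells with the same $g$ form a *group*. Within each group, $F$ equals $F_0$. Between cells $(u,g)$ and $(v,g')$ with $g\ne g'$, its entry is $K_{uv}+O(h^{-1/4})$, which lies in $(a,b)$ for large $h$.

We have $F(x\otimes\mathbf 1)=(hKx)\otimes\mathbf 1$. If $q\perp\mathbf 1$ is an eigenvector of $Q_h$, then $F$ acts on the vectors $x\otimes q$ by

$$\frac h{h-1}(F_0-K)\pm h^{1/4}S'.$$

Thus $F$ is positive stable for large $h$, and $F^{-1}\mathbf 1=h^{-1}(K^{-1}\mathbf 1)\otimes\mathbf 1>0$. If $K$ has constant row sums, so does $F$. Fix such an $h$.

**Step 2: the graph.** Let $m\equiv1\pmod4$ be a large prime, and replace each cell by $m$ nodes. Below, $O(1)$ refers to $m\to\infty$. Define the $m\times m$ blocks of $M$ as follows.

- The diagonal block of $(u,g)$ is $D_{uu}J+(1-D_{uu})I$. So each cell is a clique or an independent set.
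- For $u\ne v$, the block in position $((u,g),(v,g))$ is $\frac{a+b}2J+\frac{b-a}2S_{uv}(Q_m+I)$.
- For cells $c,c'$ in different groups, choose a subset $Y_{cc'}$ of $c'$ of size $m\frac{b-F_{cc'}}{b-a}+O(1)$. Its nodes send edges to all of $c$, and the other nodes of $c'$ send none to $c$.

The diagonal entries of $M$ are $1$ and all others are $a$ or $b$, so $M$ is the matrix of a graph.

**Step 3: stability.** The block in position $(c,c')$ has constant row sums, equal to $mF_{cc'}+O(1)$. Hence the space $U$ of vectors constant on cells is invariant, and $M$ acts on it by $mF+O(1)$. For large $m$ this restriction is positive stable, and $Mx=\mathbf 1$ has a positive solution in $U$.

On the quotient by $U$, every block with identical rows acts as zero. The induced map is therefore a direct sum, over the groups, of copies of

$$(I-D)\otimes I+\tfrac{b-a}2\,S\otimes(Q_m+I)\quad\text{on }\ \mathbb R^s\otimes(\mathbb R^m/\mathbb R\mathbf 1).$$

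Its eigenvalues are those of $I-D+tS$ for $t=\frac{b-a}2(1\pm\sqrt m)$. They have positive real part for large $m$, so the graph is a stable motif.

The in-degree of a node is determined by its row sum in $M$. If $K$ has constant row sums, the in-degrees of different cells thus differ by $O(1)$. We make them equal by changing, for each $c$, the size of one set $Y_{cc'}$ by $O(1)$. The preceding argument is unaffected.

**Step 4: convergence.** Stability depends only on the sizes of the sets $Y_{cc'}$. Choose the sets independently and uniformly, subject to those sizes. By the law of large numbers, there are choices for which, in every cell $c'$, the memberships of a uniformly random node in the various $Y_{cc'}$ become independent as $m\to\infty$.

Condition on $k$ sampled nodes lying in specified cells of distinct groups. The $k(k-1)$ possible edges are then asymptotically independent, with probabilities $(b-F_{cc'})/(b-a)=P_{uv}+O(h^{-1/4})$. The probability that two sampled nodes share a group is $O(k^2/h)$. Letting $m\to\infty$ and then $h\to\infty$ completes the proof. ∎

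Next we show that the positivity hypothesis can always be arranged, by adding a small population with very high activity.

**Proposition 4.2.** *Suppose that $C=0$, the entries of $K$ lie in $(a,b)$, $T$ is semistable and $\operatorname{Tr}T<1$. Then the model is fully realizable.*

*Proof.* We make a series of arbitrarily small changes and use closure. Adding $\eta/w_u$ to each $K_{uu}$ replaces $T$ by $T+\eta I$, so we may assume that $T$ is positive stable.

We next arrange that $T^{-1}\mathbf 1>0$. This is automatic if the model has uniform in-degree. Otherwise, note that every row $r$ of $K$ satisfies $r\operatorname{diag}(w)T^{-1}\mathbf 1=1$. Perturbing one such row gives a row vector $r$, with entries in $(a,b)$, for which $r\operatorname{diag}(w)T^{-1}\mathbf 1<1$. Add a type of weight $\omega$, scale the other weights by $1-\omega$, and set

$$K'=\begin{pmatrix}K&\mathbf 1\\ r&1\end{pmatrix}.$$

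The new mean-field matrix $T'$ has trace $(1-\omega)\operatorname{Tr}T+\omega<1$, and

$$\det T'=\omega\,\det\big((1-\omega)T\big)\,\big(1-r\operatorname{diag}(w)T^{-1}\mathbf 1\big)>0.$$

As $\omega\to0$, one eigenvalue of $T'$ tends to zero and the others tend to those of $T$. The small eigenvalue is real, and the sign of the determinant shows that it is positive. So $T'$ is positive stable for small $\omega$.

Fix $\omega$, and subtract $\eta\,T'(1,\dots,1,0)^{\mathsf T}$ from the last column of $K'$. The resulting mean-field matrix sends the positive vector $(\eta,\dots,\eta,1/\omega)^{\mathsf T}$ to $\mathbf 1$. For small $\eta>0$ the other conditions persist.

We may now assume that $T$ is positive stable, $T^{-1}\mathbf 1>0$, $\operatorname{Tr}T<1$, and $K$ has entries in $(a,b)$. These conditions are open, so we may take $w$ rational. In the uniform in-degree case, we then restore constant row sums by a small change in the diagonal of $K$.

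Finally, choose a common denominator $s$ of the weights with $s(1-\operatorname{Tr}T)>b-a$, and split into $s$ equally likely types. The resulting matrix $\widetilde K$ acts as $sT$ on vectors constant on the old types, and as zero on the quotient. For small $\eta>0$, Proposition 4.1 applies to $\widetilde K+\eta I$. ∎

## 5. Models with correlated edges

Call a model *interior* if all the probabilities in (1) are positive. In this section we reproduce its covariances using independent edges on a finer set of types.

The refinement creates new eigenvalues. Negative covariance produces imaginary pairs, which are harmless. Positive covariance produces real pairs $\pm\lambda$, which destroy semistability. We cancel each real pair against an imaginary pair by a feedback term, in the manner of pole assignment [16]. The difficulty is to make this feedback uniformly small, so that the edge probabilities stay in $(0,1)$. This is achieved by spreading the squares of the eigenvalues along a harmonic progression.

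**Proposition 5.1.** *An interior model with $T$ semistable, $\operatorname{Tr}T<1$ and $\kappa\le0$ is fully realizable.*

*Proof.* We may assume that $C$ has zero diagonal. To see this, split each type into $\ell$ equal parts. Set the covariance to zero within each part, and multiply it by $\ell/(\ell-1)$ between different parts of the same type. This preserves $\kappa$. The new models are interior for large $\ell$, and they converge to the original.

Order the types, and let $\mathcal E$ be the set of pairs $e=(u,v)$ with $u<v$ and $C_{uv}\ne0$. By Proposition 4.2, we may assume that $\mathcal E$ is nonempty.

**Step 1: representing the covariances.** Give $\mathbb R^m$ the inner product $\langle\alpha,\beta\rangle=\frac1m\sum_i\alpha(i)\beta(i)$, and let $V$ be the subspace of vectors with mean zero. For sufficiently large $m$, each $e=(u,v)\in\mathcal E$ admits $\alpha_e,\beta_e\in V$ such that

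$$\langle\alpha_e,\beta_e\rangle=C_{uv},\qquad P_{uv}+\alpha_e(i),\ P_{vu}+\beta_e(i)\in(0,1)\quad\text{for all }i.\tag{2}$$

Indeed, since the model is interior, there is $t\in(0,1)$ for which (1) remains a probability distribution with $C_{uv}/t^2$ in place of $C_{uv}$. Take $\xi,\zeta\in\{0,1\}^m$ whose joint empirical distribution tends to this one as $m\to\infty$. Set $\alpha_e=t(\xi-\bar\xi)$ and $\beta_e=t'(\zeta-\bar\zeta)$, where bars denote means and $t'\to t$ is chosen to make the inner product exact. From now on $m$ is fixed.

**Step 2: dividing the covariances.** Put $c_e=w_uw_vC_{uv}/(m-1)$, and let $\Sigma$ be the sum of the positive $c_e$. Since $\kappa\le0$, the negative $c_e$ have total absolute value at least $\Sigma$. For a large integer $N$, set

$$\gamma=\frac{\Sigma}{1+\frac12+\dots+\frac1N+|\mathcal E|},$$

so that $\gamma\to0$ as $N\to\infty$. Regard each $e$ as a bin of capacity $|c_e|$.

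If $\Sigma>0$, place items of sizes $\gamma,\gamma/2,\dots,\gamma/N$ one at a time in the positive bins. Each item fits somewhere, because the total free capacity is always at least $|\mathcal E|\gamma$. Place a second copy of these items in the negative bins in the same way. Let $\mathcal J^*$ be the set of these $2N$ items. If $\Sigma=0$, let $\mathcal J^*=\emptyset$. In either case, fill any remaining space in each negative bin with $N$ further items of equal size.

For an item $j$ in bin $e$, let $\mu_j$ be its size with the sign of $c_e$, and put $p_j=\mu_j/c_e>0$. Then:

- if $\mathcal J^*\neq\emptyset$, the numbers $\mu_j$ for $j\in\mathcal J^*$ are $\pm\gamma/l$, $1\le l\le N$;
- all other $\mu_j$ are negative;
- in each bin, $\sum_jp_j\le1$, and as $N\to\infty$ we have $\sum_jp_j\to1$ and $\max_jp_j\to0$.

**Step 3: the refined types.** A refined type $x$ consists of the following independent data:

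- an old type $u(x)$, with law $w$;
- for each bin $e$, an item $j_e(x)$ of that bin, equal to $j$ with probability $p_j$ and undefined with the remaining probability;
- for each item $j$, a uniform label $i_j(x)\in[m]$ and a uniform permutation $\pi_j^x$ of $[m]$;
- three further uniform labels $i'_1(x),i'_2(x),i'_3(x)\in[m]$.

Outcomes of probability zero are discarded. Let $L^2$ be the space of functions on this finite probability space. We identify a kernel $\Delta(x,y)$ with the operator $f\mapsto\mathbb E_y\Delta(\cdot,y)f(y)$. With this convention, the mean-field matrix of a model is the operator with kernel $K$.

For an item $j$ in bin $e=(u,v)$, let $X_j=\{x:u(x)=u,\ j_e(x)=j\}$, a set of probability $\nu_j=w_up_j$. Define maps $V\to L^2$ by

$$\begin{aligned}\Phi_j\psi(x)&=1_{X_j}(x)\,\psi(i_j(x)),&\quad A_j\psi(x)&=1_{\{u(x)=v\}}\langle\alpha_e\circ\pi_j^x,\psi\rangle,\\ Z_r\psi(x)&=\psi(i'_r(x))\quad(r=1,2,3),&\quad B_j\psi(x)&=1_{\{u(x)=v\}}\langle\beta_e\circ\pi_j^x,\psi\rangle.\end{aligned}$$

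Each of these functions involves just one label or permutation, and has mean zero in that coordinate. Hence the ranges are orthogonal to all functions of the old type. They are also mutually orthogonal, except for $A_j$ and $B_j$ with the same $j$. Moreover,

$$\Phi_j^*\Phi_j=\nu_jI,\qquad Z_r^*Z_r=I,\qquad A_j^*B_j=\frac{w_vC_{uv}}{m-1}I=\frac{\mu_j}{\nu_j}I.\tag{3}$$

The last identity holds because $\mathbb E_\pi[\alpha_e(\pi i)\beta_e(\pi i')]$ equals $C_{uv}$ when $i=i'$, and $-C_{uv}/(m-1)$ otherwise.

Now set

$$\Delta_0=\sum_j\big(\Phi_jA_j^*+B_j\Phi_j^*\big).$$

Explicitly, if $(u(x),u(y))=e\in\mathcal E$ and $j=j_e(x)$ is defined, then

$$\Delta_0(x,y)=\alpha_e(\iota),\qquad\Delta_0(y,x)=\beta_e(\iota),\qquad\text{where }\iota=\pi_j^y(i_j(x)).\tag{4}$$

All other entries of $\Delta_0$ vanish.

**Step 4: a small feedback term.** If $\mathcal J^*$ is empty, put $\Delta_1=0$ and $\eta=0$. Otherwise let

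$$\eta=\gamma^{1/4},\qquad q(z)=\prod_{l=1}^N\Big(z^2-\frac{\gamma^2}{l^2}\Big),\qquad t_j=-\frac{\mu_j^{2N+1}}{\eta^3\nu_j\,q'(\mu_j)}\quad(j\in\mathcal J^*),$$

and define

$$\Delta_1=\eta\sum_{j\in\mathcal J^*}Z_1\Phi_j^*+\eta Z_2Z_1^*+\eta Z_3Z_2^*+\sum_{j\in\mathcal J^*}t_j\Phi_jZ_3^*.$$

For $\mu=\pm\gamma/l$ we have

$$|q'(\mu)|=2|\mu|^{2N-1}\prod_{k\le N,\ k\ne l}\Big|1-\frac{l^2}{k^2}\Big|=|\mu|^{2N-1}\frac{(N-l)!\,(N+l)!}{(N!)^2}\ge|\mu|^{2N-1}.$$

Since $|\mu_j|\le\gamma$, and $|\mu_j|/\nu_j\le1$ by (3), it follows that

$$|t_j|\le\frac{\mu_j^2}{\eta^3\nu_j}\le\frac{\gamma}{\eta^3}=\eta.$$

The kernel of $Z_2Z_1^*$ is $m1_{\{i'_2(x)=i'_1(y)\}}-1$. The other products in $\Delta_1$ have kernels of the same form, multiplied by an indicator of $X_j$ when $\Phi_j$ occurs. Each refined type lies in at most $|\mathcal E|$ of the sets $X_j$. Therefore

$$\max_{x,y}|\Delta_1(x,y)|\le2m(|\mathcal E|+1)\,\eta\longrightarrow0\qquad\text{as }N\to\infty.\tag{5}$$

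**Step 5: the spectrum.** We claim that all eigenvalues of $\Delta=\Delta_0+\Delta_1$ lie on the imaginary axis. By (3), the maps $\Phi_j,B_j,Z_r$ are injective. The direct sum of their ranges contains the range of $\Delta$, and

$$\Delta\Phi_j=\nu_j\big(B_j+1_{\{j\in\mathcal J^*\}}\eta Z_1\big),\qquad\Delta B_j=\frac{\mu_j}{\nu_j}\Phi_j,$$

$$\Delta Z_1=\eta Z_2,\qquad\Delta Z_2=\eta Z_3,\qquad\Delta Z_3=\sum_{j\in\mathcal J^*}t_j\Phi_j.$$

So on this direct sum $\Delta$ acts as $\Lambda\otimes I_V$, where $\Lambda$ is the matrix of the displayed coefficients.

The weighted graph of $\Lambda$ has a 2-cycle $(\Phi_j,B_j)$ of weight $\mu_j$ for every $j$. Its only other cycles are the mutually intersecting 4-cycles $(\Phi_j,Z_1,Z_2,Z_3)$ of weight $\eta^3\nu_jt_j$, for $j\in\mathcal J^*$. If $\mathcal J^*$ is empty, the claim follows since every $\mu_j$ is negative. Otherwise, expanding the determinant over families of disjoint cycles and writing $z=\lambda^2$ gives

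$$\det(\lambda I-\Lambda)=\lambda\Big(z\,q(z)-\sum_{j\in\mathcal J^*}\eta^3\nu_jt_j\frac{q(z)}{z-\mu_j}\Big)\prod_{j\notin\mathcal J^*}(z-\mu_j).$$

Because $q$ is even and monic, the polynomial $zq(z)-z^{2N+1}$ has degree at most $2N-1$. It takes the value $-\mu_j^{2N+1}$ at each of the $2N$ roots $\mu_j$ of $q$. By Lagrange interpolation and the definition of $t_j$, it equals the sum inside the parentheses. Hence

$$\det(\lambda I-\Lambda)=\lambda^{4N+3}\prod_{j\notin\mathcal J^*}(\lambda^2-\mu_j).$$

The remaining $\mu_j$ are negative, which proves the claim.

**Step 6: conclusion.** Let $\mathcal B_N$ be the model on the refined types with covariance zero and

$$P'(x,y)=P_{u(x)u(y)}+\Delta(x,y).$$

By (2), (4) and (5), these numbers lie in $(0,1)$ for large $N$. The mean-field matrix of $\mathcal B_N$ acts as $T$ on functions of the old type, and as $-(b-a)\Delta$ on their orthogonal complement. It is therefore semistable. Its trace equals $\operatorname{Tr}T$, since a real operator with imaginary spectrum has trace zero. Also $\Delta\mathbf 1=0$, so uniform in-degree is preserved. By Proposition 4.2, $\mathcal B_N$ is fully realizable.

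It remains to show that $\mathcal B_N$ converges to the given model. By (5) we may ignore $\Delta_1$. Sample $k$ refined types, and condition on everything except the permutations. With probability tending to $1$, for each bin $e$ the $k$ items $j_e(x)$ are defined and distinct. Different sampled pairs then use different permutations in (4), so their indices $\iota$ are independent and uniform.

After averaging over these indices, the pairs are independent. By (2), the two edges of a pair with old types $u,v$ have probabilities $P_{uv},P_{vu}$ and covariance $C_{uv}$. This is the required distribution, and closure finishes the proof. ∎

## 6. Boundary cases and proofs of Theorems 1.3, 1.4 and 1.5

To remove the strict inequalities we must perturb $K$ without pushing an eigenvalue across the imaginary axis. We use rank-one changes along Perron–Frobenius vectors, an idea that goes back to Brauer [17].

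**Lemma 6.1.** *Every model satisfying (i)–(iii) is a limit of interior models with $T$ semistable, $\operatorname{Tr}T<1$ and $\kappa\le0$. If it has uniform in-degree, the approximating models can be chosen to have uniform in-degree.*

*Proof.* We first adjust $K$ so that its entries lie in $(a,b)$ and $\operatorname{Tr}T<1$.

Suppose the model has uniform in-degree. Fix $c\in(a,1)$ and put $K'=(1-\eta)K+\eta cJ$. Then $\mathbf 1$ is an eigenvector of $T'$ with positive eigenvalue, and $T'$ agrees with $(1-\eta)T$ modulo $\mathbf 1$. So $T'$ is semistable, and $\operatorname{Tr}T'<1$.

In general we use two steps. Let $T\phi=\rho\phi$ with $\phi>0$ and $w^{\mathsf T}\phi=1$. Then $\rho\phi$ is a convex combination of the columns of $K$, so its entries lie in $[a,b]$. Add a type of small weight $\omega$, scale the other weights by $1-\omega$, and use the matrix

$$\begin{pmatrix}K&\rho\phi\\ a\mathbf 1^{\mathsf T}&a\end{pmatrix}.$$

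The new mean-field matrix preserves the span of $(\phi,0)$ and $(0,1)$, where its eigenvalues are $0$ and $(1-\omega)\rho+\omega a$. On the quotient it acts as $(1-\omega)T$ modulo $\phi$. It is thus semistable, with trace $(1-\omega)\operatorname{Tr}T+\omega a<1$. Extend $C$ by zero, which preserves $\kappa\le0$.

We may now assume that $\operatorname{Tr}T<1$ and that some row of $K$ is constantly $a$. Let $\ell>0$ satisfy $\ell^{\mathsf T}T=\rho\ell^{\mathsf T}$ and $\ell^{\mathsf T}\mathbf 1=1$. The row $\ell^{\mathsf T}K$ has entries in $[a,b)$, so for some $t>1$ the row $t\ell^{\mathsf T}K$ has entries in $(a,b)$. Put

$$K'=(1-\eta)K+\eta t\,\mathbf 1\ell^{\mathsf T}K,\qquad\text{so that}\qquad T'=(1-\eta)T+\eta t\rho\,\mathbf 1\ell^{\mathsf T}.$$

The entries of $K'$ lie in $(a,b)$. The matrix $T'$ equals $(1-\eta)T$ on the invariant hyperplane $\ker\ell^{\mathsf T}$, and its remaining eigenvalue is positive. For small $\eta>0$ it is semistable with trace less than $1$.

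Finally, in both cases replace $C$ by $(1-\tau)C$ for a small $\tau>0$. If $C_{uv}\ne0$, then $P_{uv},P_{vu}\in(0,1)$ already. Shrinking $C_{uv}$ then makes all four numbers in (1) positive, and they stay positive when $\eta$ is small enough in terms of $\tau$. If $C_{uv}=0$, they are positive because $K'$ has entries in $(a,b)$. So the new model is interior, and it still has $\kappa\le0$. ∎

**Proof of Theorem 1.3.** Necessity is Proposition 3.2. Sufficiency, including the statement about uniform in-degree, follows from Lemma 6.1, Proposition 5.1 and closure. The two forms of (ii) agree because $\operatorname{Tr}T=b-(b-a)\sum_uw_uP_{uu}$ and $p_*=(b-1)/(b-a)$. ∎

**Proof of Theorem 1.4.** With one type, $T$ is the positive number $b-(b-a)p$ and $\kappa=r-p^2$. Condition (i) always holds, (ii) says that $p\ge p_*$, and (iii) says that $r\le p^2$. The model has uniform in-degree. ∎

**Proof of Theorem 1.5.** For (a), Theorem 1.1 shows that every limit lies in $[p_*,1]$. Given $p$ in this interval, Theorem 1.4 with $r=p^2$ provides uniform in-degree stable motifs whose edge densities tend to $p$. For these, $d^{in}_{\max}/n\to p$.

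Part (b) follows from Proposition 3.1, since $ab>1$ implies $\log b/\log(b/a)>1/2$.

For (c), take $0<\varepsilon<1/2$ and $\delta=\varepsilon/(1-2\varepsilon)$. These parameters are legal, and $p_*=1/(2-2\varepsilon)<c$ for small $\varepsilon$. Now apply (a). ∎
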